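\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of observability for the sphere/spheroid CLD-to-PSD problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Brivadis and Sacchelli. In their model of batch crystallization, with positive size-independent growth rates, the Particle Size Distributions (PSDs) of spheres and of elongated spheroids are determined by the Chord Length Distribution (CLD) of the mixture over a time interval.
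We view the spheroids as spheres of random radius. The CLD and its first time derivative then give a $2\times2$ linear system for the moments of each order, and the Cauchy--Schwarz inequality shows that at most one of these systems is singular.
The proof covers prolate and oblate spheroids and $H^1$ distributions vanishing at the maximal radius, and it does not require proportional growth rates.
When the rates are proportional, it extends to $L^2$ distributions with no condition at the maximal radius.
\end{abstract}

\noindent{\bf Keywords:} Particle Size Distribution, Chord Length Distribution, spheroid particles, observability, method of moments.

\section{Introduction}

The quality of a crystallized product depends on its Particle Size Distribution (PSD), but the laser probes placed in reactors return a different quantity, the Chord Length Distribution (CLD).
When two crystal shapes grow together, both contribute to a single CLD. Before designing an estimator, one must know whether this measurement determines the two PSDs, that is, whether the process is observable.

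Observability for spherical crystals was studied in \cite[Section~6]{BASG}.
In \cite{BS20}, Brivadis and Sacchelli computed the CLD of randomly oriented spheroids and proved that a mixture of spheres and prolate spheroids is observable, for $H^2$ data vanishing at the maximal radius and for proportional growth rates \cite[Theorem~4.3]{BS20}. This is the result behind their Back and Forth Nudging (BFN) reconstruction of the two PSDs.
In \cite{BS21}, they treated other pairs of spheroids, including spheres with oblate spheroids, and some size-dependent growth rates. The geometric condition of that paper excludes the original case, which is recovered by a separate asymptotic argument \cite[Remark~3.4]{BS21}.
These are the only proofs known to us. Both differentiate the CLD twice in time. Both then compare the asymptotics of moments of large negative order, using two orders of expansion at the minimal radius, a limit for the ratios of certain orientation averages, and a lower bound on these averages.

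In this paper, we prove the theorem with one time derivative and no asymptotic estimate.
In section~\ref{sec:spheres}, the spheroids are replaced by spheres whose radius is multiplied by a random factor $S$. This turns the vanishing of the CLD into a pointwise identity between the two PSDs.
In section~\ref{sec:moments}, we use a single property of $S$: it is a bounded random variable, bounded away from zero, with no atom. Averaging over $S$ therefore removes jumps, which disposes of the boundary terms. Moreover, the ratios of consecutive moments of $S$ are strictly increasing, which separates the two shapes.
The resulting Theorem~\ref{th:main} contains \cite[Theorem~4.3]{BS20}. An extension to $L^2$ data, for proportional growth rates, is proved in appendix~\ref{app}.

Several ingredients come from earlier work.
The expansion of the CLD at zero chord length, followed by a density argument, is that of \cite{BASG,BS20}. The plan of eliminating the boundary values and then integrating by parts in a moment identity is that of \cite{BS20,BS21}.
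In small-angle scattering, an ellipsoid has long been known to give the same signal as a size distribution of spheres, a fact attributed to Mittelbach and Porod in \cite[Section~2.6.1.4]{Glatter}. Products of a size and an independent shape factor are also used for identifiability in stereology \cite{JJV}.
Moment equations for population balances go back to \cite{HK}, and the log-convexity of moments is classical.
Apart from the definition of the model, the proofs below rely on none of these references.

\paragraph{Notations.}
We fix $0<\rmin<\rmax$ and set $I=(\rmin,\rmax)$. Functions in $H^1(I)$ are identified with their continuous representatives on $\bar I$.
For $f\in L^2(I)$ and an integer $n\geq0$, we write $M_n(f)=\int_I r^nf(r)\diff r$.
The expectation is denoted by $\E$, and $z_+=\max(z,0)$.

\section{From spheroids to spheres}\label{sec:spheres}

\subsection{From orientation to apparent radius}

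We first recall the measurement model of \cite[Section~2]{BS20}.
A spheroid of radius $r$ and shape parameter $\eta>0$ has semi-axes $r,r,\eta r$. Its orientation $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ is random, with law $\frac{\sin\theta}{4\pi}\diff\phi\diff\theta$. The probability that it produces a chord shorter than $\ell$ is
\[
k_\eta(\ell,r)=1-\E\sqrt{\Big(1-\frac{\ell^2}{4r^2}\,\alpha_\eta\Big)_+},
\qquad
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi .
\]
Spheres correspond to $\alpha_1=1$. Hence, setting $S=\alpha_\eta^{-1/2}$, we have
\begin{equation}\label{eq:mix}
k_\eta(\ell,r)=\E\,k_1(\ell,Sr).
\end{equation}
In other words, the probe sees the spheroid as a sphere of radius $Sr$.

Since $\alpha_\eta$ lies between $1$ and $\eta^{-2}$, the variable $S$ lies between $1$ and $\eta$. We denote its moments by $m_n=\E(S^n)$.
If $\eta\neq1$, then \emph{$S$ has no atom}. Indeed, for each $\theta\in(0,\pi)$ we have $\alpha_\eta=1-c\cos^2\phi$ with $c=c(\theta)\neq0$, so that any given value is taken for only finitely many $\phi$.

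\subsection{From cumulative CLD to moments}

Let $\lmax=2\rmax\max(1,\eta)$. The cumulative CLD of a mixture of spheres with PSD $f_1$ and of spheroids of shape $\eta$ with PSD $f_2$ is
\[
\K(f_1,f_2)(\ell)=\int_I k_1(\ell,r)f_1(r)\diff r+\int_I k_\eta(\ell,r)f_2(r)\diff r .
\]
The kernels take values in $[0,1]$, so $\K$ is a bounded operator from $L^2(I)^2$ to $L^2(0,\lmax)$.

\begin{lemma}[Equivalent spheres]\label{lem:spheres}
Let $f_1,f_2\in L^2(I)$ be extended by zero outside $I$. Then $\K(f_1,f_2)=0$ if and only if
\begin{equation}\label{eq:point}
f_1(x)+\E\big(S^{-1}f_2(x/S)\big)=0\qquad\text{for almost all }x>0 .
\end{equation}
In that case,
\begin{equation}\label{eq:mom}
M_n(f_1)+m_nM_n(f_2)=0,\qquad\forall n\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w(x)$ be the left-hand side of \eqref{eq:point}. It vanishes outside the interval $J=[\rmin\min(1,\eta),\rmax\max(1,\eta)]$. By Fubini's theorem and the substitution $x=Sr$, it is integrable, and every continuous function $h$ on $J$ satisfies
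\begin{equation}\label{eq:test}
\int_J h(x)w(x)\diff x=\int_I h(r)f_1(r)\diff r+\int_I\E\big(h(Sr)\big)f_2(r)\diff r .
\end{equation}
With $h=k_1(\ell,\cdot)$ and \eqref{eq:mix}, this reads $\K(f_1,f_2)(\ell)=\int_Jk_1(\ell,x)w(x)\diff x$. Thus $w=0$ implies $\K(f_1,f_2)=0$.

Conversely, the binomial series $1-\sqrt{1-z}=\sum_{n\geq1}c_nz^n$ has all $c_n>0$, and it gives
\[
\K(f_1,f_2)(\ell)=\sum_{n\geq1}c_n\Big(\frac\ell2\Big)^{2n}\int_Jx^{-2n}w(x)\diff x,
\qquad 0<\ell<2\min J .
\]
If this power series vanishes, then $x^{-2}w(x)$ is orthogonal to all polynomials in $x^{-2}$. These are dense in $C^0(J)$ by the Weierstrass theorem, so $w=0$.
Finally, \eqref{eq:mom} is \eqref{eq:test} with $w=0$ and $h(x)=x^n$.
\end{proof}

Taking $f_1=0$ in \eqref{eq:mom} recovers the injectivity of the single-shape operator \cite[Theorem~3.1]{BS20}. We now turn to the case where both shapes are present.

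\section{A moment method for the two-shape CLD-to-PSD problem}\label{sec:moments}

\subsection{Population balance}

The evolution model is that of \cite[Section~4.1]{BS20}. Index $1$ refers to the spheres and index $2$ to the spheroids.
On a time interval $[0,\tmax]$, with $\tmax>0$, the PSDs satisfy
\[
\frac{\partial\psi_i}{\partial t}(t,r)+G_i(t)\frac{\partial\psi_i}{\partial r}(t,r)=0,\qquad i\in\{1,2\},
\]
where the growth rates $G_i$ are continuous and positive. Set
\[
\Gamma_i(t)=\int_0^tG_i(s)\diff s,\qquad r_0=\rmin-\max_i\Gamma_i(\tmax),\qquad r_1=\rmax .
\]
The initial condition $\psi_0=(\psi_{0,1},\psi_{0,2})$ is defined on $(r_0,r_1)$. Its restriction to $I$ describes the seed crystals, and its values below $\rmin$ encode the unknown nucleation. Following the characteristics,
\begin{equation}\label{eq:char}
\psi_i(t,r)=\psi_{0,i}\big(r-\Gamma_i(t)\big),\qquad t\in[0,\tmax],\ r\in I .
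\end{equation}
As in \cite[Section~4.1]{BS20}, the part of the data that would enter $I$ only after $\tmax$ is set to zero:
\begin{equation}\label{eq:conv}
\psi_{0,i}=0\quad\text{on }\big(r_0,\rmin-\Gamma_i(\tmax)\big).
\end{equation}
This convention is in force throughout. It is unavoidable, since that part does not appear in \eqref{eq:char}.
The condition that no crystal reaches the maximal radius is
\begin{equation}\label{eq:bc}
\psi_i(t,\rmax)=0,\qquad\forall t\in[0,\tmax],\ \forall i\in\{1,2\},
\end{equation}
and the measurement is $Q(t)=\K\big(\psi_1(t,\cdot),\psi_2(t,\cdot)\big)$.

\subsection{Observability from the CLD and its first derivative}

By linearity, the CLD determines the PSDs as soon as $Q=0$ implies $\psi_0=0$. The main result is the following.

\begin{theorem}\label{th:main}
Let $\eta\neq1$, let $G_1,G_2$ be continuous and positive, and let $\psi_0\in H^1(r_0,r_1)^2$ satisfy \eqref{eq:conv} and \eqref{eq:bc}.
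\begin{enumerate}
\item[(i)] If $Q(t)=0$ and $\frac{\diff Q}{\diff t}(t)=0$ at some time $t\in[0,\tmax]$, then $\psi_1(t,\cdot)=\psi_2(t,\cdot)=0$ on $I$.
\item[(ii)] If $Q(t)=0$ for all $t\in[0,\tmax]$, then $\psi_0=0$.
\end{enumerate}
\end{theorem}

Theorem~4.3 of \cite{BS20} is the special case of (ii) where $\eta>1$, $\psi_0$ is $H^2$ and $G_1/G_2$ is constant.

\begin{remark}
The derivative cannot be omitted in (i). Suppose that $\eta>1$ and $\rmax>\eta\rmin$, and take any smooth $f_2\neq0$ with compact support in $(\rmin,\rmax/\eta)$. Then \eqref{eq:point} defines a smooth $f_1$ with compact support in $I$ such that $\K(f_1,f_2)=0$.
\end{remark}

The convergence statement for the BFN algorithm \cite[Theorem~4.2]{BS20}, which we do not revisit, assumes observability for square integrable data. For this reason we also record the next result. Its proof is given in appendix~\ref{app} and plays no role in that of Theorem~\ref{th:main}.

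\begin{theorem}\label{th:L2}
Let $\eta\neq1$, let $G_1,G_2$ be continuous and positive with constant ratio, and let $\psi_0\in L^2(r_0,r_1)^2$ satisfy \eqref{eq:conv}. If $Q(t)=0$ for all $t\in[0,\tmax]$, then $\psi_0=0$.
\end{theorem}

\subsection{Observability analysis}

Theorem~\ref{th:main} follows from a statement in which time does not appear.

\begin{proposition}\label{prop:static}
Let $\eta\neq1$ and $g_1,g_2>0$. Let $f_1,f_2\in H^1(I)$ vanish at $\rmax$. If
\begin{equation}\label{eq:two}
\K(f_1,f_2)=0\qquad\text{and}\qquad\K(g_1f_1',g_2f_2')=0,
\end{equation}
then $f_1=f_2=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Boundary values of the spheres.}
Extended by zero, $f_2$ is bounded, and continuous except possibly at the endpoints of $I$. Since $S$ has no atom, for each $x>0$ the point $x/S$ is almost surely not an endpoint. By dominated convergence, $x\mapsto\E(S^{-1}f_2(x/S))$ is therefore continuous on $(0,\infty)$.
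By \eqref{eq:point}, the extension of $f_1$ by zero has no jump, that is, $f_1(\rmin)=f_1(\rmax)=0$.

\medskip\noindent
\textbf{Step 2: Boundary values of the spheroids.}
Identity \eqref{eq:mom} with $n=0$, applied to the pair $(g_1f_1',g_2f_2')$, reads $g_1\int_If_1'+g_2\int_If_2'=0$. The first integral is zero by Step~1. Hence $f_2(\rmin)=f_2(\rmax)$, and this value is zero by assumption.

\medskip\noindent
\textbf{Step 3: Separating the moments.}
All boundary values being zero, integration by parts gives $M_{n+1}(f_i')=-(n+1)M_n(f_i)$. Apply \eqref{eq:mom} at order $n$ to $(f_1,f_2)$, and at order $n+1$ to $(g_1f_1',g_2f_2')$. We obtain
\[
\begin{pmatrix}1&m_n\\ g_1&g_2m_{n+1}\end{pmatrix}
\begin{pmatrix}M_n(f_1)\\ M_n(f_2)\end{pmatrix}=0,\qquad\forall n\geq0 .
\]
This matrix is singular only if $m_{n+1}/m_n=g_1/g_2$. Since $S$ is not almost surely constant, the Cauchy--Schwarz inequality for $S^{n/2}$ and $S^{n/2+1}$ is strict: $m_{n+1}^2<m_nm_{n+2}$.
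Thus $m_{n+1}/m_n$ is strictly increasing, and the matrix is singular for at most one $n$.
Consequently, there is $n_0$ such that $M_n(f_1)=M_n(f_2)=0$ for all $n\geq n_0$. Each function $r^{n_0}f_i(r)$ is then orthogonal to all polynomials on $I$, so $f_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:char} and since $\psi_{0,i}$ is $H^1$, the map $t\mapsto\psi_i(t,\cdot)\in L^2(I)$ is $C^1$, with derivative $-G_i\frac{\partial\psi_i}{\partial r}$. As $\K$ is bounded,
\[
\frac{\diff Q}{\diff t}=-\K\Big(G_1\frac{\partial\psi_1}{\partial r},\,G_2\frac{\partial\psi_2}{\partial r}\Big).
\]
Hence (i) is Proposition~\ref{prop:static} with $f_i=\psi_i(t,\cdot)$ and $g_i=G_i(t)$.
If $Q$ vanishes identically, then (i) applies at every time. By \eqref{eq:char}, $\psi_{0,i}$ vanishes on $(\rmin-\Gamma_i(\tmax),\rmax)$, and together with \eqref{eq:conv} this gives (ii).
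\end{proof}

\section{Conclusion}

In this paper, the observability of a mixture of spheres and spheroids, with positive size-independent growth rates, was derived from the fact that the apparent radius of a spheroid has no atom.
For $H^1$ distributions vanishing at the maximal radius, the CLD and its first derivative at one time determine both PSDs at that time.
Only uniqueness is asserted, with no stability estimate. Mixtures of two non-spherical shapes and size-dependent growth rates, considered in \cite{BS21}, are outside the scope of the theorems proved here.

\appendix

\section{Square integrable data}\label{app}

To prove Theorem~\ref{th:L2}, we first remove the condition at $\rmax$, and then regularize by integrating in time.

\begin{lemma}\label{lem:rmax}
Let $\eta\neq1$ and $g_1,g_2>0$. If $f_1,f_2\in H^1(I)$ satisfy \eqref{eq:two}, then they vanish at $\rmax$, and hence $f_1=f_2=0$.
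\end{lemma}

\begin{proof}
Without any assumption at $\rmax$, Steps~1 and~2 of the proof of Proposition~\ref{prop:static} show that $f_1$ vanishes at both endpoints and that $f_2$ takes the same value $v$ at both.
Let $v_n=M_n(f_2)/M_n(1)$. Integration by parts and \eqref{eq:mom} give
\[
M_{n+1}(f_1')=(n+1)M_n(1)\,m_nv_n,\qquad M_{n+1}(f_2')=(n+1)M_n(1)\,(v-v_n).
\]
Applying \eqref{eq:mom} at order $n+1$ to $(g_1f_1',g_2f_2')$, we get $g_1m_nv_n=g_2m_{n+1}(v_n-v)$, whence
\[
g_1|v_n|\leq g_2\max(1,\eta)\,|v_n-v| .
\]
The probability densities $r^n/M_n(1)$ on $I$ concentrate at $\rmax$ as $n\to\infty$, so $v_n\to f_2(\rmax)=v$. Therefore $v=0$, and Proposition~\ref{prop:static} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:L2}]
Write $G_i=g_i\gamma$ with constants $g_i>0$ and a function $\gamma>0$, and let $\Psi_i$ be a primitive of $\psi_{0,i}$. For $\tau\in[0,\tmax]$ and $r\in I$, set
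\[
f_i(r)=\int_0^\tau\gamma(t)\psi_i(t,r)\diff t=\frac{\Psi_i(r)-\Psi_i(r-\Gamma_i(\tau))}{g_i}.
\]
Then $f_i\in H^1(I)$, and
\[
\K(f_1,f_2)=\int_0^\tau\gamma(t)Q(t)\diff t=0,\qquad
\K(g_1f_1',g_2f_2')=Q(0)-Q(\tau)=0 .
\]
By Lemma~\ref{lem:rmax}, $f_i=0$. Since $\tau$ is arbitrary, $\Psi_i$ is constant on $[r-\Gamma_i(\tmax),r]$ for each $r\in I$, hence on $(\rmin-\Gamma_i(\tmax),\rmax)$. Thus $\psi_{0,i}$ vanishes almost everywhere on this interval, and \eqref{eq:conv} completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BASG}
L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier.
Luenberger observers for infinite-dimensional systems, back and forth nudging, and application to a crystallization process.
\emph{SIAM Journal on Control and Optimization}, 59(2):857--886, 2021. arXiv:2004.01568.

\bibitem{BS20}
L.~Brivadis and L.~Sacchelli.
New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles.
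arXiv:2012.08287, 2020. Statement numbers refer to this version.

\bibitem{BS21}
L.~Brivadis and L.~Sacchelli.
Approximate observability and back and forth observer of a PDE model of crystallisation process.
arXiv:2103.11656, 2021.

\bibitem{Glatter}
O.~Glatter.
X-ray techniques.
In E.~Prince, editor, \emph{International Tables for Crystallography}, volume~C, section 2.6.1, pages 89--104, 2006.

\bibitem{HK}
H.~M. Hulburt and S.~Katz.
Some problems in particle technology: a statistical mechanical formulation.
\emph{Chemical Engineering Science}, 19(8):555--574, 1964.

\bibitem{JJV}
T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti.
Stereological determination of particle size distributions for similar convex bodies.
arXiv:2305.02856, 2023.

\end{thebibliography}

\end{document}
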